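# Which $f$-Divergences Guarantee Weak-to-Strong Generalization? A Complete Classification and the Optimal Noise Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2025a) proposed $f$-divergence losses for weak-to-strong generalization and found that several of them improve accuracy and tolerance to label noise. We determine which of these losses guarantee that the student is at least as good as its teacher. Over convex student classes, an $f$-divergence has this guarantee in cross-entropy if and only if, after normalization,
$$1-1/t\;\le\; f'(t)\;\le\;\ln t\qquad\text{for all }t>0 .$$
The Hellinger, Jensen–Shannon and Jeffreys divergences qualify, although none is a Bregman divergence, and each gains at least an explicit misfit. The $\chi^2$ divergence and total variation fail.

We then find the price of noise. If a fraction $\eta$ of the labels of a teacher with error $\varepsilon$ is corrupted, the least worst-case harm among all learners with the guarantee is $\eta\Phi_\star(\varepsilon)+O(\eta^2)$. The function $\Phi_\star$ is explicit and is about $1.14\sqrt\varepsilon$ for small $\varepsilon$. The Hellinger loss attains the optimal order, whereas cross-entropy loses $\ln\frac1{1-\eta}$ even with a perfect teacher. The best $f$-divergences form one family, the clipped reverse KL losses. A one-pass learner attains the optimal order from finitely many samples.

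## 1 Introduction

In weak-to-strong generalization (W2SG), a strong model is trained on the predictions of a weak one and ends up better than it (Burns et al., 2023). The motivating application is the oversight of systems whose outputs cannot be checked against the truth. In that situation the training loss cannot be selected on a validation set, so it matters which losses are reliable in advance.

Yao et al. (2025a) suggested choosing the loss among the $f$-divergences. In their experiments, reverse KL and Jeffreys did best on clean weak labels, and Hellinger did best under moderate noise. Their theory bounds the absolute difference between the student's and the teacher's errors. It does not determine the sign of this difference, and it has the same form for every $f$. The known misfit guarantees that do determine the sign rest on the Pythagorean inequality for Bregman divergences (Charikar et al., 2024; Mulgund and Pabbaraju, 2025; Yao et al., 2025b). This leaves a basic question: *which $f$-divergences guarantee W2SG, and which tolerate noise best?*

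We call a learner *safe* if, on clean weak labels, it is never worse than its teacher when the student class is convex and contains the truth. Our results are as follows.

1. **Classification.** An $f$-divergence is safe exactly when $f'$ lies between the derivatives of the two KL generators (Theorem 4.1). We find the largest misfit that it is guaranteed to gain (Theorem 4.2). Both convexity and evaluation in cross-entropy are necessary for such guarantees (Theorem 4.3).
2. **The price of noise.** We determine the minimax harm from corrupted labels over all safe learners, with the exact leading term at every teacher error (Theorem 4.4).
3. **The best loss.** We compute this leading term for every differentiable safe $f$ (Theorem 4.5). The clipped reverse KL losses are optimal for gain and noise tolerance simultaneously (Theorem 4.6).
4. **Finite samples.** The optimal order in the noise is attained with a fast rate in the sample size and no lower bound on probabilities (Theorem 4.7).

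Table 1 gives the outcome for the standard losses.

**Table 1.** Here $s$ is the student's prediction, $w$ is the teacher's, and $t=s_y/w_y$. The last column is the worst-case excess of student error over teacher error. Entries with $\sqrt{2\varepsilon}$ are leading terms as $\eta\to0$ and then $\varepsilon\to0$, with rounded constants.

| Loss | Normalized $f'(t)$ | Safe | Guaranteed gain | Harm at noise level $\eta$ |
|---|---|---|---|---|
| Cross-entropy | $1-1/t$ | yes | $0$ | $\ln\frac1{1-\eta}$ |
| Reverse KL | $\ln t$ | yes | $\mathrm{KL}(s\Vert w)$ | $\infty$ |
| Jeffreys | $\frac12(\ln t+1-1/t)$ | yes | $\frac12\mathrm{KL}(s\Vert w)$ | $\infty$ |
| Squared Hellinger | $2(1-t^{-1/2})$ | yes | $\sum_y(\sqrt{s_y}-\sqrt{w_y})^2$ | $2\,\eta\sqrt{2\varepsilon}$ |
| Jensen–Shannon (JS) | $2\ln\frac{2t}{1+t}$ | yes | $2\,\mathrm{KL}(s\Vert\frac{s+w}2)$ | $1.46\,\eta\sqrt{2\varepsilon}$ |
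| Clipped reverse KL | $\min(\ln t,1)$ | yes | $\sum_y s_y\min(\ln\frac{s_y}{w_y},1)$ | $1.04\,\eta\sqrt{2\varepsilon}$ |
| Pearson $\chi^2$ | $t-1$ | **no** | | |
| Total variation | jump at $t=1$ | **no** | | |
| *Best safe learner* | | yes | | $0.80\,\eta\sqrt{2\varepsilon}$ |

## 2 Related Work

**Weak-to-strong generalization.** For squared loss and convex classes, Charikar et al. (2024) proved that the student's gain is at least its misfit to the teacher. Mulgund and Pabbaraju (2025) and Yao et al. (2025b) extended this to Bregman divergences. The clean-label guarantee for reverse KL in Table 1 is theirs, and rests on an inequality of Csiszár (1975). Xu et al. (2026) replace convexity by a Bregman bias–variance decomposition with a residual term. Bregman projections also underlie the improvement theorems of Predd et al. (2009) and Mohri et al. (2025). A separate line of work computes gains in specific statistical models (Medvedev et al., 2025; Wu et al., 2026).

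**$f$-Divergence.** Several theorems single out KL within this family (Amari, 2009; Bec et al., 2026). Theorem 4.3(a) is of that kind, and its proof follows the characterization of Bregman losses by Banerjee et al. (2005). Theorem 4.1 shows that the *training* loss has much more freedom.

The first-order conditions for some particular projections are classical in hypothesis testing. These include the reverse information projection (Li, 1999), the Hellinger projection (Birgé, 1984) and the reverse Rényi projections (Larsson et al., 2025). With Jensen's inequality they imply safety of the corresponding power divergences, and we claim no novelty for that step. To our knowledge, the exact criterion, its necessity, and the optimality and minimax results are new.

**Robustness.** We use the contamination model of Huber (1964), and our first-order harm is analogous to the gross-error sensitivity of Hampel (1974). Robustness of minimum Hellinger estimation goes back to Beran (1977) and Lindsay (1994). Clipped likelihood ratios go back to Huber (1965); see also Saha and Ramdas (2024). In those works robustness is balanced against efficiency or power, whereas our constraint is that the student must not fall behind any teacher. Týbl and Neumann (2026) use a power divergence for distillation from noisy teachers, and Sriraman et al. (2026) study imitation of a contaminated expert.

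## 3 Preliminaries

### 3.1 Classification via $f$-Divergence Losses

Fix $k\ge2$ labels, and let $\Delta$ be the set of probability vectors with $k$ positive entries. A *generator* is a convex, non-affine function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. It defines
$$D_f(s\|w)=\sum_y w_y f(s_y/w_y).$$
Generators $f$ and $af+b(t-1)$ with $a>0$ are *equivalent*, since they have the same minimizers.

In a training loss the student is always the first argument. Thus $f(t)=-\ln t$ gives $\mathrm{KL}(w\|s)$, which is cross-entropy (CE) training, and $f(t)=t\ln t$ gives the reverse KL loss $\mathrm{KL}(s\|w)$. We write $\mathrm{kl}(a,p)$ for the binary KL divergence.

### 3.2 Weak-to-Strong Generalization

Let $X$ be the input as represented by the strong model, and let $W\in\Delta$ be the teacher's soft label. The teacher may use other features, so $W$ need not be a function of $X$.

An *instance* consists of the law of $(X,W)$, a compact convex class $\mathcal F$ of maps from inputs to $\Delta$, and a truth $G^\star\in\mathcal F$. Until Section 4.4, laws have finite support, as in the main text of Mulgund and Pabbaraju (2025). No bound depends on the size of the support, on $k$, or on the smallest probability.

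Errors are excess cross-entropies:
$$\mathrm{Err}(G)=\mathbb E\,\mathrm{KL}(G^\star(X)\|G(X)),\qquad \mathrm{Err}(W)=\mathbb E\,\mathrm{KL}(G^\star(X)\|W).$$

A *learner* sees $\mathcal F$ and the joint law of the input and label, and returns a member of $\mathcal F$. If it is randomized, we average its error. The $f$-divergence learner returns any
$$G^{sw}\in\arg\min_{G\in\mathcal F}\ \mathbb E\,D_f(G(X)\|W).$$

**Definition 3.1 (Safety).** A learner is *safe* if its error is at most $\mathrm{Err}(W)$ on every instance. A generator is safe if this holds for every minimizer $G^{sw}$.

**Definition 3.2 (Noise and harm).** At noise level $\eta\in[0,1)$, the learner receives the label $\widetilde W$ in place of $W$. An independent coin sets $\widetilde W=W$ with probability $1-\eta$, and $\widetilde W=V$ otherwise. The corruption $V\in\Delta$ may depend arbitrarily on $(X,W)$. The learner's *harm* is
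$$H(\eta,\varepsilon)=\sup\{\mathrm{Err}(\text{output})-\mathrm{Err}(W)\},$$
where the supremum is over all corruptions and all instances with $\mathrm{Err}(W)\le\varepsilon$. We write $H_f$ for the harm of the $f$-divergence learner, and put $\gamma=\eta/(1-\eta)$.

Harm compares the student with the *uncorrupted* teacher. The binary label flips of Yao et al. (2025a) are the case $V=1-W$.

## 4 Theoretical Analysis

### 4.1 Classification of Safe $f$-Divergence Losses

**Theorem 4.1** (Proved in Appendix B.1). *For every $k\ge2$, a generator is safe if and only if it is equivalent to one whose one-sided derivatives satisfy*
$$1-\frac1t\le f'(t)\le\ln t\qquad\text{for all }t>0.\tag{1}$$
*For every other generator, there is an instance with at most two inputs, in which $\mathcal F$ is a line segment and the unique minimizer is strictly worse than the teacher.*

*Proof sketch.* The upper bound in (1) compares the gradient of the loss with the gain under the true label distribution. The lower bound controls its mean under the student's distribution. Conversely, mixing two inputs forces a linear inequality between gradient and gain. Testing it on a rare label gives both bounds.

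No smoothness is assumed. From now on, safe generators are normalized to satisfy (1).

The power divergences have $f'(t)=(1-t^{-\alpha})/\alpha$, which is strictly decreasing in $\alpha$ for $t\neq1$. They are therefore safe exactly for $0\le\alpha\le1$, and Hellinger is the case $\alpha=\frac12$. Jeffreys is the average of the two extremes in (1). For JS, (1) follows from $4t\le(1+t)^2$ and $\ln x\ge1-1/x$.

The $\chi^2$ loss already fails in a small example. Take constant students, and a teacher that gives label 1 probability $0.1$ or $0.5$ with equal frequency. The $\chi^2$ student predicts $7/34$. If label 1 is nearly certain, its cross-entropy is $1.58$, against $1.50$ for the teacher and $1.29$ for the Hellinger student.

For a safe $f$, define the *gain function*
$$\Gamma_f(s,w)=\sum_y s_y f'(s_y/w_y),$$
using the left derivative at kinks. By (1), $0\le\Gamma_f(s,w)\le\mathrm{KL}(s\|w)$.

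**Theorem 4.2** (Proved in Appendix B.1). *If $f$ is safe, then on every instance*
$$\mathrm{Err}(G^{sw})\le\mathrm{Err}(W)-\mathbb E\,\Gamma_f(G^{sw}(X),W).\tag{2}$$
*For differentiable $f$, this is optimal in the following sense. Suppose that a nonnegative function $D_m(s\|w)=\sum_yw_ym(s_y/w_y)$ with $m(1)=0$ can replace $\Gamma_f$ in (2), for all $k$ and all instances. Then $D_m\le\Gamma_f$.*

In particular, the Hellinger student gains at least its Hellinger misfit. The gain term involves no true labels.

The next result shows that the two choices made in Section 3.2 are forced, whatever learner is used.

**Theorem 4.3** (Proved in Appendix B.2).

*(a) Let $g$ be a generator. Suppose that for every compact convex $\mathcal F$ and every law of $(X,W)$, some $G\in\mathcal F$ satisfies*
$$\mathbb E D_g(G^\star(X)\|G(X))\le\mathbb E D_g(G^\star(X)\|W)\qquad\text{for all }G^\star\in\mathcal F.\tag{3}$$
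*Then $g$ is equivalent to $t\ln t$.*

*(b) Fix the law of $X$ and a compact class $\mathcal F$ of maps on its support. If (3) with $g(t)=t\ln t$ has a solution $G\in\mathcal F$ for every teacher, then $\mathcal F$ is convex.*

Part (a) covers both orders of the arguments, because swapping them replaces $g(t)$ by $tg(1/t)$. So many $f$-divergences are safe to train with, but only one admits a guarantee as the measure of error.

### 4.2 The Minimax Price of Label Noise

Define
$$\Phi_\star(\varepsilon)=\sup\Big\{(p-a)\frac{\ln(1/p)}{1-p}\ :\ 0<a\le p<1,\ \mathrm{kl}(a,p)\le\varepsilon\Big\}.$$

**Theorem 4.4** (Proved in Appendix B.3). *For all $k\ge2$, $\eta\in[0,1)$ and $\varepsilon\ge0$, every safe learner has*
$$H(\eta,\varepsilon)\ge\max\{\eta\,\Phi_\star(\varepsilon),\ \eta^2/4\}.$$
*A single safe learner, which knows neither $\eta$ nor $\varepsilon$, has*
$$H(\eta,\varepsilon)\le\eta\,\Phi_\star(\varepsilon)+3\gamma^2 .$$
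*Moreover, $\Phi_\star(\varepsilon)\to1$ as $\varepsilon\to\infty$, and $\Phi_\star(\varepsilon)\sim\sigma_\star\sqrt{2\varepsilon}$ as $\varepsilon\to0$, where*
$$\sigma_\star=\max_{0<p<1}\sqrt{\tfrac p{1-p}}\,\ln\tfrac1p\approx0.8047 .$$

*Proof sketch.* The noisy labels could have come from a clean teacher. A safe learner must therefore follow them part of the way, which moves a probability $p$ to at least $p^{1-\eta}$. The optimal learner uses the log-ratio of label to prediction, clipped from below at the level that makes its mean zero. A two-point comparison shows that the binary example is its worst case.

For $\eta\le\frac12$ and $\varepsilon\le1$, the minimax harm is thus of order $\eta\sqrt\varepsilon+\eta^2$.

### 4.3 The Optimal $f$-Divergence

In this section $f$ is safe and differentiable. Define
$$L_f=\lim_{t\to\infty}f'(t)\in[1,\infty],\qquad \sigma_f^2=\sup_{s,v\in\Delta}\mathrm{Var}_{y\sim s}\big[f'(s_y/v_y)\big].$$
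The *noise profile* of $f$ is
$$\Phi_f(\varepsilon)=\sup\ \mathbb E\sum_y(c_y-s_y)f'(s_y/v_y),$$
where the supremum is over finitely supported random triples $(c,s,v)\in\Delta^3$ with $\mathbb E\,\mathrm{KL}(c\|s)\le\varepsilon$.

**Theorem 4.5** (Proved in Appendix B.4).

*(a) For $\varepsilon>0$, $\lim_{\eta\to0}H_f(\eta,\varepsilon)/\eta=\Phi_f(\varepsilon)$. Also, $\lim_{\varepsilon\to0}\Phi_f(\varepsilon)/\sqrt{2\varepsilon}=\sigma_f$. Infinite values are allowed.*

*(b) We have $\sigma_f<\infty$ if and only if $L_f<\infty$ and $|f'(t)|=O(t^{-1/2})$ as $t\to0$. In that case, with $M=2(\sigma_f^2+L_f^2)$, the student trained on noisy labels satisfies*
$$\mathrm{Err}(G^{sw})\le\mathrm{Err}(W)-\mathbb E\,\Gamma_f(G^{sw}(X),W)+\gamma\sqrt{M\,\mathrm{Err}(W)}+M\gamma^2 .$$

*(c) For all $\varepsilon\ge0$ and $\eta\in(0,1)$, CE has harm exactly $\ln\frac1{1-\eta}$. Every $f$ with $L_f=\infty$ has infinite harm.*

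Hellinger and JS therefore attain the minimax order, and Hellinger has $M=16$. The growth rate $t^{-1/2}$ in (b) is that of the Hellinger loss itself. So the power divergences that are both safe and order-optimal are those with $0<\alpha\le\frac12$.

For $L\ge1$, define the *clipped reverse KL* loss by $f_L'(t)=\min(\ln t,L)$, that is,
$$f_L(t)=\begin{cases}t\ln t-t+1,&t\le e^L,\\ Lt-e^L+1,&t>e^L.\end{cases}$$
It is safe by Theorem 4.1. Clipping at a level in $(0,1)$ would not be.

**Theorem 4.6** (Proved in Appendix B.5). *If $L_f=L<\infty$, then*
$$\Gamma_{f_L}(s,w)\ge\Gamma_f(s,w)\ \text{ for all }s,w,\qquad \Phi_{f_L}(\varepsilon)\le\Phi_f(\varepsilon)\ \text{ for all }\varepsilon.$$
*We have $\sigma_{f_L}=\max_p\sqrt{p(1-p)}\,(L+\ln\frac1p)$. The loss $f_1$ has the smallest noise profile of all differentiable safe generators, and*
$$\Phi_\star(\varepsilon)<\Phi_{f_1}(\varepsilon)\le\tfrac43\Phi_\star(\varepsilon)\qquad\text{for all }\varepsilon>0.$$

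Under these two criteria, choosing a loss reduces to choosing the number $L$. A larger $L$ increases both the gain function and the noise profile. For example, $f_2$ dominates Hellinger. Its gain function is twice as large to leading order near $s=w$, and its noise constant is $1.47$ instead of $2$.

### 4.4 Finite Samples

We now allow any law of $(X,W,V)$ with $\mathrm{Err}(W)<\infty$, and any measurable class $\mathcal F$ with a prior $\pi$. The student will be a mixture of members of $\mathcal F$. Define
$$\mathcal C_n=\inf_{\delta\ge0}\Big[n\delta-\ln\pi\{G:\ G\ge e^{-\delta}G^\star\text{ at every input and label}\}\Big].$$
For $N$ models that include $G^\star$, the uniform prior gives $\mathcal C_n\le\ln N$. If $G^\star$ lies in the convex hull of $d$ models, the uniform prior on the weights gives $\mathcal C_n\le1+(d-1)\ln(n+1)$. To see this, consider the models $(nG^\star+G)/(n+1)$.

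Given i.i.d. samples $(X_i,\widetilde W_i)_{i\le n}$, start from $\pi_1=\pi$ and set
$$S_i=\int G\,d\pi_i(G),\qquad d\pi_{i+1}(G)\ \propto\ \sum_yG(X_i)_y\,\max\Big\{\frac{\widetilde W_{i,y}}{S_i(X_i)_y},\,e^{-2}\Big\}^{\lambda}\,d\pi_i(G).$$
Return $\widehat G=S_I$ with $I$ uniform on $\{1,\dots,n\}$. This is sequential Bayesian mixing in the manner of Barron (1987), with the likelihood replaced by a score built from $f_2'$.

**Theorem 4.7** (Proved in Appendix B.6). *For $0<\lambda\le\frac12$,*
$$\mathbb E\,\mathrm{Err}(\widehat G)\le\mathrm{Err}(W)-(1-2\lambda)\,\mathbb E\,\Gamma_{f_2}(\widehat G(X),W)+11\gamma\sqrt{\mathbb E\,\mathrm{Err}(\widehat G)}+\frac{\mathcal C_n}{\lambda(1-\eta)n}.$$
*In particular, for $\lambda=\frac14$ and $\eta\le\frac12$, the last two terms are at most an absolute constant times*
$$\eta\sqrt{\mathrm{Err}(W)}+\eta^2+\mathcal C_n/n.$$

The sampling term has order $\mathcal C_n/n$, and $\mathrm{Err}(W)$ keeps the coefficient one. The sampling terms in the clean-label bounds of Yao et al. (2025a) and Yao et al. (2025b) have orders $n^{-1/4}$ and $n^{-1/2}$, under boundedness assumptions. The remark in Appendix B.6 shows that each of our three terms is needed.

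## 5 Comparison with Reported Experiments

We ran no new experiments, and compare with those of Yao et al. (2025a).

**Clean data.** Reverse KL and Jeffreys tended to beat CE. This agrees with Theorem 4.2, in which reverse KL has the largest gain function, Jeffreys has half of it, and CE has none.

**Moderate noise.** Hellinger was the most robust loss, while CE degraded. This agrees with Theorem 4.5. The worst case for CE is approached by a perfect teacher under exactly their label flips.

**What the theory does not explain.** Our results do not account for the weaker showing of JS or the good results of $\chi^2$ on their datasets. Also, the infinite harm of reverse KL comes from corruptions other than flips. Under that loss, flipping at a constant rate is equivalent to multiplying the teacher's logit by $1-2\eta$.

## 6 Conclusion

Condition (1) describes all $f$-divergence losses that guarantee W2SG over convex classes, and it reaches well beyond Bregman divergences. Among learners with this guarantee, the unavoidable cost of label noise is $\eta\Phi_\star(\varepsilon)+O(\eta^2)$. Hellinger and JS attain its order. Clipped reverse KL is the best $f$-divergence, and comes within a factor $4/3$ of the optimal leading term.

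## Limitations

The guarantees concern cross-entropy and do not imply a gain in accuracy. The population results need a realizable class that is convex in the predicted probabilities. This includes mixtures of fixed heads but excludes a single softmax head, and Theorem 4.3(b) shows that the restriction is unavoidable for a guarantee over all teachers. Optimality is a worst-case statement among safe learners. The constants in the $\eta^2$ terms are not optimized, so the advantage over CE is established only for small $\eta$ and $\varepsilon$. Theorem 4.7 holds in expectation, and its mixture can be expensive to maintain for large classes.

# Appendix

## A Some Useful Definitions and Lemmas

### A.1 Definitions

Operations on vectors are coordinatewise. For $s\in\Delta$ and $Z\in\mathbb R^k$, write $E_sZ=\sum_ys_yZ_y$. Let
$$\mathrm{Ber}(p)=\Big(p,\tfrac{1-p}{k-1},\dots,\tfrac{1-p}{k-1}\Big).$$
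Divergences between such vectors equal their binary values, so binary examples apply to every $k$.

Put $\beta(p)=\ln(1/p)/(1-p)$. This is a decreasing bijection from $(0,1)$ to $(1,\infty)$. Since $(p\beta)'=(\beta-1)/(1-p)$, the product $p\beta(p)$ increases from $0$ to $1$.

**Definition A.1 (Score).** A *score with gain $\Gamma\ge0$* is a map $h:\Delta^2\to\mathbb R^k$ such that
$$E_sh(s,v)=0,\qquad h(s,v)\ge\ln(v/s)+\Gamma(s,v).$$
Its *profile* is $\Phi_h(\varepsilon)=\sup\mathbb E[-E_ch(s,v)]$, over finitely supported random triples $(c,s,v)$ with $\mathbb E\,\mathrm{KL}(c\|s)\le\varepsilon$.

A profile is nondecreasing and vanishes at $0$. It is concave, because random triples can be mixed.

### A.2 Lemmas

We use four standard facts.

- The Donsker–Varadhan inequality: $\mathrm{KL}(c\|s)\ge E_cZ-\ln E_se^Z$.
- Pinsker's inequality: $\mathrm{kl}(a,p)\ge2(a-p)^2$.
- The bound $\sum_y(\sqrt{c_y}-\sqrt{s_y})^2\le\mathrm{KL}(c\|s)$.
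- If $K\subset\mathbb R^N$ is nonempty, compact and convex, and $T:K\to\mathbb R^N$ is continuous, then some $x\in K$ satisfies $\langle T(x),x'-x\rangle\le0$ for all $x'\in K$ (Hartman and Stampacchia, 1966).

**Lemma A.1 (Separation).** *Let $\mathcal S\subset\mathbb R^2$ contain a point $(A,B)$ with $A>0$. Suppose that every positive combination of two points of $\mathcal S$ with positive first coordinate has nonnegative second coordinate. Then some $\kappa\ge0$ satisfies $B\ge\kappa A$ on $\mathcal S$.*

*Proof.* Let $\kappa=\inf\{B/A:(A,B)\in\mathcal S,\ A>0\}$. Combining a point with itself shows that $\kappa\ge0$. The claim is immediate when $A>0$.

Take $(A',B'),(A,B)\in\mathcal S$ with $A'\le0<A$. For every $r>-A'/A$ we have $B'+rB\ge0$. Hence $B'\ge A'B/A$. Now let $B/A$ tend to $\kappa$. ∎

The next lemma uses the extremal two-point law of Bennett (1962).

**Lemma A.2 (Two-point comparison).** *Let $s\in\Delta$, and let $Z\ge0$ be a nonconstant vector. Put*
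$$p=(E_sZ)^2/E_sZ^2\in(0,1),\qquad b=E_sZ^2/E_sZ,$$
*so that $E_sZ=pb$, $E_sZ^2=pb^2$ and $\mathrm{Var}_sZ=p(1-p)b^2$.*

*(i) If $\chi(z)/z$ is convex on $(0,\infty)$, then $E_s[\chi(Z)\mathbf 1_{Z>0}]\ge p\chi(b)$.*

*(ii) If $c\in\Delta$ and $E_cZ<E_sZ$, then $E_sZ-E_cZ=(p-a)b$ for some $a\in(0,p)$ with $\mathrm{kl}(a,p)\le\mathrm{KL}(c\|s)$.*

*(iii) For any $0<a\le p<1$, with $K=\mathrm{kl}(a,p)$,*
$$p-a\le\sqrt{2pK}\qquad\text{and}\qquad p-a\le\sqrt{2p(1-p)K}+2pK .$$

*Proof.* (i) Under the probability weights $s_yZ_y/(pb)$, the mean of $Z$ is $b$. Apply Jensen's inequality to $\chi(z)/z$.

(ii) Put $a=E_cZ/b$. For $\lambda>0$, the function $(1-e^{-\lambda z})/z=\int_0^\lambda e^{-rz}dr$ is convex. By (i), $E_se^{-\lambda Z}\le1-p+pe^{-\lambda b}$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(c\|s)\ge-\lambda ab-\ln(1-p+pe^{-\lambda b}).$$
For $e^{-\lambda b}=\frac{a(1-p)}{p(1-a)}$, the right side equals $\mathrm{kl}(a,p)$.

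(iii) With $d=p-a$,
$$K=\int_a^p\frac{x-a}{x(1-x)}\,dx\ge\frac{d^2}{2p(1-a)}.$$
For the first bound use $1-a\le1$. For the second, use $1-a=1-p+d$ and solve the quadratic inequality. ∎

**Lemma A.3 (From scores to errors).** *Let $h$ be a score with gain $\Gamma$. Suppose that $\mathbb E\,E_{G^\star(X)}h(G(X),\widetilde W)\le0$. Then*
$$\mathrm{Err}(G)\le\mathrm{Err}(W)-\mathbb E\,\Gamma(G(X),W)+\gamma\,\Phi_h(\mathrm{Err}(G)).\tag{4}$$
*If $\Phi_h(\varepsilon)^2\le M\varepsilon$ for all $\varepsilon$, the last term is at most $\gamma\Phi_h(\mathrm{Err}(W))+M\gamma^2$.*

*Proof.* Split the expectation according to the coin. The clean part is at least
$$(1-\eta)\big[\mathrm{Err}(G)-\mathrm{Err}(W)+\mathbb E\,\Gamma(G(X),W)\big].$$
The corrupted part is at least $-\eta\Phi_h(\mathrm{Err}(G))$. This proves (4).

Write $e_1=\mathrm{Err}(G)$ and $e_0=\mathrm{Err}(W)$. If $e_1\le e_0$, the second claim follows from monotonicity. Otherwise, concavity gives $\Phi_h(e_0)\ge(e_0/e_1)\Phi_h(e_1)$. By (4),
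$$\Phi_h(e_1)-\Phi_h(e_0)\le\frac{(e_1-e_0)\Phi_h(e_1)}{e_1}\le\frac{\gamma\,\Phi_h(e_1)^2}{e_1}\le M\gamma.\qquad∎$$

**Lemma A.4 (Properties of $\Phi_\star$).** *For $\varepsilon>0$, the supremum defining $\Phi_\star(\varepsilon)$ is attained with $a<p$. If $K\ge0$ is random and $\mathbb EK\le\varepsilon$, then $\mathbb E\Phi_\star(K)\le\Phi_\star(\varepsilon)$. Also, $\Phi_\star(\varepsilon)\le\min(1,\sqrt{2\varepsilon})$, and the two asymptotic statements of Theorem 4.4 hold.*

*Proof.* For $\lambda>0$, consider
$$J_\lambda(a,p)=\lambda(p-a)\beta(p)-\mathrm{kl}(a,p).$$
For fixed $p$, the unique maximizer in $a$ satisfies $\operatorname{logit}a=\operatorname{logit}p-\lambda\beta(p)$, so $a<p$. The maximum is $\ln F(p)$, where
$$F(p)=(1-p)e^{\lambda p\beta}+p^{1+\lambda},\qquad F'(p)=e^{\lambda p\beta}\big[\lambda\beta-(1+\lambda)(1-e^{-\lambda\beta})\big].$$
As a function of $\beta$, the bracket is strictly convex, vanishes at $0$, is negative at $1$, and tends to $\infty$. It therefore has exactly one root in $(1,\infty)$, and that root is simple. So $F$ increases and then decreases. Thus $J_\lambda$ has a unique maximizer $(a_\lambda,p_\lambda)$, which is continuous in $\lambda$.

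Put $\varepsilon_\lambda=\mathrm{kl}(a_\lambda,p_\lambda)$ and $m_\lambda=(p_\lambda-a_\lambda)\beta(p_\lambda)<1$. Since $\max J_\lambda\ge0$, we have $\varepsilon_\lambda\le\lambda$.

For every fixed pair $(a,p)$, we also have $m_\lambda\ge(p-a)\beta(p)-\mathrm{kl}(a,p)/\lambda$. Hence $m_\lambda\to1$ as $\lambda\to\infty$. Since $m_\lambda=(1-a_\lambda/p_\lambda)\,p_\lambda\beta(p_\lambda)$, this forces $p_\lambda\to1$ and $a_\lambda\to0$, so $\varepsilon_\lambda\to\infty$.

By continuity, every $\varepsilon>0$ equals some $\varepsilon_\lambda$. Maximality then gives
$$\Phi_\star(\varepsilon)=m_\lambda,\qquad \Phi_\star(K)\le m_\lambda+(K-\varepsilon)/\lambda\quad\text{for all }K\ge0 .$$
This proves attainment, the expectation bound (which is trivial for $\varepsilon=0$), the bound by $1$, and the limit at infinity.

Next, $\ln(1/p)\le p^{-1/2}-p^{1/2}$ gives $p\beta^2\le1$. By Lemma A.2(iii),
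$$\Phi_\star(\varepsilon)\le\sqrt{2\varepsilon},\qquad \Phi_\star(\varepsilon)\le\sigma_\star\sqrt{2\varepsilon}+2\varepsilon .$$
Finally, for fixed $p$, the solution $a<p$ of $\mathrm{kl}(a,p)=\varepsilon$ satisfies $p-a\sim\sqrt{2p(1-p)\varepsilon}$ as $\varepsilon\to0$. This gives the matching lower bound. ∎

## B Main Proof

### B.1 Proof of Theorems 4.1 and 4.2

For $c,s,w\in\Delta$, let $A(c,s,w)$ be the one-sided derivative of $D_f(\cdot\|w)$ at $s$ in the direction $c-s$. Then
$$A(c,s,w)=\max\Big\{\sum_yg_y(c_y-s_y)\ :\ g_y\in\partial f(s_y/w_y)\Big\}.\tag{5}$$
Let
$$B(c,s,w)=\mathrm{KL}(c\|w)-\mathrm{KL}(c\|s)=E_c\ln(s/w).$$

**Sufficiency and inequality (2).** Assume (1). For every choice of subgradients $g$,
$$E_cg\le E_c\ln(s/w),\qquad E_sg\ge\Gamma_f(s,w)\ge E_s(1-w/s)=0.$$
Thus $A\le B-\Gamma_f$. Since $\mathcal F$ is convex and contains $G^\star$, every minimizer satisfies $\mathbb EA(G^\star(X),G^{sw}(X),W)\ge0$. Taking expectations proves (2), and hence safety.

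**Necessity.** Take two triples $(c_i,s_i,w_i)$, $i=1,2$, and give the inputs $1,2$ any positive probabilities. Let the teacher be $w_i$, the truth be $c_i$, and $\mathcal F$ be the segment from $(s_1,s_2)$ to $(c_1,c_2)$.

If $\mathbb EA>0$, convexity makes $(s_1,s_2)$ the unique minimizer. It is strictly worse than the teacher unless $\mathbb EB\ge0$. So it suffices to derive (1) from the assumption that $\mathbb EA>0$ always implies $\mathbb EB\ge0$.

Some triple has $A>0$. Indeed, since $f$ is not affine, there are $s,w$ with $D_f(s\|w)>0$. Take $c$ slightly beyond $s$ on the ray from $w$. Lemma A.1 now gives $\kappa\ge0$ with
$$B\ge\kappa A\qquad\text{for all triples}.\tag{6}$$
As $B$ takes negative values, $\kappa>0$. By continuity, (6) also holds when $c$ is a vertex of the simplex.

At $s=w$, we have $B=0$ and $A=\frac12(f'_+(1)-f'_-(1))\|c-s\|_1$. So $f$ is differentiable at $1$. Replace $f$ by $\kappa\,(f-f'(1)(t-1))$. Then $f'(1)=0$ and $B\ge A$.

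Fix $t>0$ and $g\in\partial f(t)$. For small $\delta>0$, put
$$s=\mathrm{Ber}(t\delta),\qquad w=\mathrm{Ber}(\delta),\qquad t_\delta=\frac{1-t\delta}{1-\delta}.$$
Choose $g_\delta\in\partial f(t_\delta)$. Then $g_\delta\to0$ as $\delta\to0$. Taking for $c$ the first vertex and then the second vertex in (5) gives
$$(1-t\delta)(g-g_\delta)\le\ln t,\qquad t\delta\,(g_\delta-g)\le\ln t_\delta .$$
As $\delta\to0$, the first inequality gives $g\le\ln t$. The second, divided by $\delta$, gives $-tg\le1-t$. This is (1).

**Optimality of $\Gamma_f$.** Apply the same two-input construction and Lemma A.1 to the points $(A,\,B-D_m(s\|w))$. This gives $\kappa\ge0$ with $B-D_m\ge\kappa A$.

Since $D_m\ge0$, (6) holds, so $\kappa f$ satisfies (1) by the argument above. Condition (1) forces $f'(t)/(t-1)\to1$ as $t\to1$. Both $f$ and $\kappa f$ satisfy it, so $\kappa=1$.

If $s_y=w_y$ for some $y$, let $c$ tend to the vertex $y$. Then $B\to0$ and $A\to-\Gamma_f(s,w)$, so $D_m(s\|w)\le\Gamma_f(s,w)$. For a general pair, apply this to $(s/2,\frac12)$ and $(w/2,\frac12)$ on $k+1$ labels. This halves both sides. ∎

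### B.2 Proof of Theorem 4.3

**(a)** Take $c_1,\dots,c_N\in\Delta$ with mean $\bar c$. Let $X$ be uniform on $\mathbb Z/N$. Let $\mathcal F$ be the convex hull of the $N$ maps $x\mapsto c_{x+i}$, and let the teacher be a constant $q$.

Every $G\in\mathcal F$ has $\mathbb EG(X)=\bar c$. Average (3) over the $N$ maps, and use the convexity of $D_g$ in its second argument. This gives
$$\sum_iD_g(c_i\|\bar c)\le\sum_iD_g(c_i\|q)\qquad\text{for all }q.$$
By repeating points and passing to a limit, the same holds for weighted means.

Put $j(t)=g(t)-tg'_+(t)$, which is nonincreasing. Fix $m\in(0,1)$. For all but countably many $a$, the map $r\mapsto D_g(\mathrm{Ber}(a)\|\mathrm{Ber}(r))$ is differentiable at $m$, with derivative
$$J(a)=j\Big(\frac am\Big)-j\Big(\frac{1-a}{1-m}\Big).$$
For two such points $a<m<a'$, optimality of the weighted mean gives
$$(a'-m)J(a)+(m-a)J(a')=0.$$
So there is a constant $K_m$ with $J(a)=-K_m(a-m)$ outside a countable set.

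The function $J$ is a sum of two nonincreasing functions of $a$, so neither of them can jump. As $m$ is arbitrary, $j$ is continuous. Thus $g$ is continuously differentiable, and the identity holds for all $a$.

Set $a=tm$ and let $m\to0$. We obtain $j(t)-j(1)=-\alpha(t-1)$, where $\alpha=\lim mK_m$. Since $(g/t)'=-j/t^2$, integration shows that $g(t)-\alpha t\ln t$ is affine. Finally, $\alpha>0$ because $g$ is convex and not affine.

**(b)** For $G_1,G_2\in\mathcal F$, use the teacher $W=\frac12(G_1+G_2)(X)$. Averaging (3) over the truths $G_1$ and $G_2$ gives $\mathbb E\,\mathrm{KL}(W\|G(X))\le0$. So $G$ is the midpoint of $G_1$ and $G_2$. A closed set that contains its midpoints is convex. ∎

### B.3 Proof of Theorem 4.4

**Lower bound.** Fix $0<a\le p<r<1$ with $\mathrm{kl}(a,p)\le\varepsilon$, and take $\delta>0$ small. Use one input, and set
$$\mathcal F=\{\mathrm{Ber}(q):\delta\le q\le1-\delta\},\qquad W=\mathrm{Ber}(p),\qquad V=\mathrm{Ber}(r).$$
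Let $\mathrm{Ber}(Q)$ be the learner's output.

The learner receives the same data on the clean instance with teacher $\widetilde W$ and truth $\mathrm{Ber}(1-\delta)$. Safety on that instance, together with $\ln(1-Q)\le0$, gives
$$\ln\mathbb EQ\ \ge\ \mathbb E\ln Q\ \ge\ (1-\eta)\ln p+\eta\ln r+\frac\delta{1-\delta}\ln(1-r).\tag{7}$$

Now take the truth $\mathrm{Ber}(a)$. By convexity, the learner's error is at least $\mathrm{kl}(a,\mathbb EQ)$. The function $\mathrm{kl}(a,\cdot)$ is continuous, and it increases on $[a,1)$. Letting $\delta\to0$ and then $r\to1$ yields
$$H(\eta,\varepsilon)\ge\mathrm{kl}(a,p^{1-\eta})-\mathrm{kl}(a,p).$$

We have $p^{1-\eta}-p\ge\eta p\ln(1/p)$. The convex function $\mathrm{kl}(a,\cdot)$ has derivative $\frac{p-a}{p(1-p)}$ at $p$. Hence $H\ge\eta(p-a)\beta(p)$, and taking the supremum gives $H\ge\eta\Phi_\star(\varepsilon)$.

For $a=p=1/e$, Pinsker's inequality gives $H\ge2\eta^2/e^2\ge\eta^2/4$.

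**The optimal learner.** For $s\ne v$, put $u=v/s$. The function
$$\tau\mapsto E_s\max(\ln u,-\tau)$$
is convex and nonincreasing. It is positive at $0$. It is negative at $1$, because $\max(\ln x,-1)<x-1$ for all positive $x\ne1$. So it has a unique root $\tau\in(0,1)$. Define
$$h_\star(s,v)=\max(\ln u,-\tau),\qquad h_\star(s,s)=0.$$

This is a score with gain $0$. It is continuous where $s\ne v$, by uniqueness of the root. It is continuous where $s=v$, because $|h_\star|\le|\ln u|$.

By the Hartman–Stampacchia theorem, some $G\in\mathcal F$ satisfies
$$\mathbb E\big\langle h_\star(G(X),\widetilde W),\,G'(X)-G(X)\big\rangle\le0\qquad\text{for all }G'\in\mathcal F.$$
The learner returns such a $G$. Since $E_sh_\star(s,v)=0$, taking $G'=G^\star$ gives the hypothesis of Lemma A.3. The case $\eta=0$ shows that the learner is safe.

**Its profile.** Take a triple with $-E_ch_\star(s,v)>0$. Apply Lemma A.2 to $Z=h_\star+\tau\ge0$, for which $pb=E_sZ=\tau$.

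Where $Z>0$ we have $e^Z=e^\tau u$. Also $E_su=1$, and $e^z/z$ is convex. Part (i) therefore gives
$$pe^b\le e^\tau=e^{pb},\qquad\text{that is,}\qquad b\le\beta(p).$$
By part (ii),
$$-E_ch_\star=(p-a)b\le(p-a)\beta(p)\le\Phi_\star(\mathrm{KL}(c\|s)).$$

Lemma A.4 now gives $\Phi_{h_\star}(\varepsilon)\le\Phi_\star(\varepsilon)\le\min(1,\sqrt{2\varepsilon})$. Apply Lemma A.3 with $M=2$, and use $\gamma-\eta=\eta\gamma\le\gamma^2$:
$$H(\eta,\varepsilon)\le\gamma\Phi_\star(\varepsilon)+2\gamma^2\le\eta\Phi_\star(\varepsilon)+3\gamma^2.$$
The asymptotic statements were proved in Lemma A.4. ∎

### B.4 Proof of Theorem 4.5

Put $L=L_f$ and
$$h(s,v)=\Gamma_f(s,v)-f'(s/v).$$
By (1), $h$ is a continuous score with gain $\Gamma_f$. Its profile is $\Phi_f$, and $h\ge-L$. The first-order condition for $G^{sw}$ in the direction of $G^\star$ is exactly the hypothesis of Lemma A.3.

**(b)** Suppose that $L<\infty$ and $|f'(t)|=O(t^{-1/2})$ at $0$. Then $f'(t)^2\le C(1+1/t)$ for some $C$, so $\sigma_f^2\le2C$.

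Conversely, take $s=\mathrm{Ber}(p)$ and $v=\mathrm{Ber}(r)$, and let $r\to1$. This gives
$$\sigma_f\ge\sqrt{p(1-p)}\,\big(L-f'(p)\big)\qquad\text{for all }p\in(0,1).\tag{8}$$
So $\sigma_f<\infty$ implies both conditions.

Now assume $\sigma_f<\infty$, and put $Z=L-f'(s/v)\ge0$. Then $-E_ch=E_sZ-E_cZ$. When this is positive, Lemma A.2 applies, with
$$pb\le L,\qquad p(1-p)b^2\le\sigma_f^2,\qquad pb^2\le\sigma_f^2+L^2.$$
Parts (ii) and (iii), followed by Jensen's inequality, give
$$\Phi_f(\varepsilon)\le\min\big\{\sqrt{M\varepsilon},\ \sigma_f\sqrt{2\varepsilon}+2L\varepsilon\big\}.\tag{9}$$
Lemma A.3 completes the proof of (b).

**(a)** We first bound $H_f$ from below. Fix a random triple $(c,s,v)$ with $\mathbb E\,\mathrm{KL}(c\|s)\le\varepsilon$, and let $X$ index its values. Take truth $c$, teacher $s$ and corruption $v$. Let $\mathcal F$ consist of all maps into $\{q\in\Delta:q\ge\delta\}$, where $\delta$ is smaller than every coordinate of $c$ and $s$.

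The minimization separates over inputs. By (1), $s$ is the unique zero of $D_f(\cdot\|s)$. So every minimizer $q$ tends to $s$ as $\eta\to0$. It is then interior, and stationarity reads
$$(1-\eta)h(q,s)+\eta h(q,v)=0.$$
Condition (1) also gives $h(q,s)=\ln(s/q)+O(\|q-s\|^2)$. Hence $\|q-s\|=O(\eta)$ and $\ln(s/q)=-\eta h(s,v)+o(\eta)$. The student's excess error is therefore
$$\mathbb E\,E_c\ln(s/q)=\eta\,\mathbb E[-E_ch(s,v)]+o(\eta).$$
This proves $\liminf_{\eta\to0}H_f(\eta,\varepsilon)/\eta\ge\Phi_f(\varepsilon)$.

If $L=\infty$, then $\Phi_f(\varepsilon)=\infty$, as one sees from $(\mathrm{Ber}(a),\mathrm{Ber}(p),\mathrm{Ber}(r))$ with $a<p$ and $r\to1$. If $L<\infty$, then $\Phi_f\le L$, and using (4) twice gives
$$H_f(\eta,\varepsilon)\le\gamma\,\Phi_f(\varepsilon+\gamma L).$$
A finite concave function is continuous at $\varepsilon>0$. This proves the first limit.

For the second limit, (9) gives the upper bound when $\sigma_f<\infty$. For the lower bound, fix $s\ne v$ and put $c=s(1-\theta h(s,v))$ with small $\theta>0$. Then
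$$-E_ch=\theta\,\mathrm{Var}_sh,\qquad \mathrm{KL}(c\|s)\sim\tfrac12\theta^2\,\mathrm{Var}_sh.$$
So $\liminf_{\varepsilon\to0}\Phi_f(\varepsilon)/\sqrt{2\varepsilon}\ge\sqrt{\mathrm{Var}_sh}$. Take the supremum over $s,v$.

**(c)** Up to a term independent of the student, CE is linear in the label. Training on $\widetilde W$ is therefore the same as training on
$$\overline W=(1-\eta)W+\eta V\ge(1-\eta)W.$$
Safety gives $\mathrm{Err}(G^{sw})\le\mathrm{Err}(\overline W)\le\mathrm{Err}(W)+\ln\frac1{1-\eta}$.

For the matching example, take $G^\star=W=\mathrm{Ber}(1-\delta)$ and $V=\mathrm{Ber}(\delta)$, and let $\mathcal F$ be the segment between them. The student is $\overline W$. Its error tends to $\ln\frac1{1-\eta}$ as $\delta\to0$.

Finally, suppose $L=\infty$. Take $G^\star=W=\mathrm{Ber}(\frac12)$ and $V=\mathrm{Ber}(\delta)$. Let $\mathcal F$ be the segment from $\mathrm{Ber}(q)$ to $G^\star$, with $q<\frac12$. As $\delta\to0$, the derivative of the objective at $\mathrm{Ber}(q)$ toward $G^\star$ is
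$$(\tfrac12-q)\big[\eta f'(q/\delta)+O(1)\big].$$
This is eventually positive, so $\mathrm{Ber}(q)$ is the minimizer. Its error $\mathrm{kl}(\frac12,q)$ is unbounded as $q\to0$. ∎

**The constants in Table 1.** For Hellinger,
$$\mathrm{Var}_sf'(s/v)=4\Big(1-\big(\textstyle\sum_y\sqrt{s_yv_y}\big)^2\Big),$$
so $\sigma_f=2$. Also $L_f=2$.

For JS, $f'(s/v)=2\ln2-2Z$ with $Z=\ln(1+v/s)$. Lemma A.2(i) with $\chi(z)=e^z-1$ gives $b\le\ln(1+1/p)$. Together with (8),
$$\sigma_f=\max_p2\sqrt{p(1-p)}\,\ln(1+1/p)\approx1.455.$$

### B.5 Proof of Theorem 4.6

By (1) and monotonicity, $f'\le\min(\ln t,L)=f_L'$. Hence $\Gamma_f\le\Gamma_{f_L}$.

Define
$$\Psi_L(\varepsilon)=\sup\ \mathbb E\big[(p-a)(L+\ln\tfrac1p)\big],$$
over finitely supported random pairs $0<a\le p<1$ with $\mathbb E\,\mathrm{kl}(a,p)\le\varepsilon$. We claim that
$$\Phi_{f_L}\le\Psi_L\le\Phi_f .$$

For the second inequality, use the triples $(\mathrm{Ber}(a),\mathrm{Ber}(p),\mathrm{Ber}(r))$. As $r\to1$, the sum in the definition of $\Phi_f$ tends to $(p-a)(L-f'(p))$. By (1), this is at least $(p-a)(L+\ln\frac1p)$.

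For the first inequality, put
$$Z=L-f_L'(s/v)=\max(L+\ln(v/s),\,0).$$
Then $E_s[e^Z\mathbf 1_{Z>0}]\le e^L$. If $Z$ is nonconstant, Lemma A.2(i) gives $b\le L+\ln\frac1p$.

By Lemma A.2(ii), each triple with a positive contribution to $\Phi_{f_L}$ can be replaced by a pair $(a,p)$ with no smaller contribution and no larger divergence. Replace every other triple by a pair with $a=p$. This proves the claim. The bound on $b$, together with (8), also gives the formula for $\sigma_{f_L}$.

Taking $f=f_L$ shows that $\Phi_{f_L}=\Psi_L$, which increases with $L$. Generators with $L_f=\infty$ have infinite profile. So $f_1$ has the smallest profile.

It remains to compare $\Psi_1$ with $\Phi_\star$. With $\ell=\ln(1/p)$,
$$\frac{1+\ell}{\beta(p)}=\Big(1+\frac1\ell\Big)(1-e^{-\ell}).$$
This ratio exceeds $1$, because $\beta=\ell+p\beta<\ell+1$. It tends to $1$ as $\ell\to0$ and as $\ell\to\infty$. At a critical point we have $e^\ell=1+\ell+\ell^2$, and the ratio equals
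$$1+\frac{\ell}{1+\ell+\ell^2}\le\frac43.$$
Attainment in Lemma A.4 gives $\Phi_\star<\Psi_1$. The expectation bound in that lemma gives $\Psi_1\le\frac43\Phi_\star$. ∎

### B.6 Proof of Theorem 4.7

For $c,s,v\in\Delta$, put
$$u=v/s,\qquad z=\max(\ln u,-2),\qquad \rho(c,s,v)=\ln\frac{E_ce^{\lambda z}}{E_se^{\lambda z}}.$$
Note that $\Gamma_{f_2}(s,v)=-E_sz=E_s(u-1-z)$.

**A bound for clean labels.** We claim that, in each coordinate,
$$e^{\lambda z}-1-\lambda z\le2\lambda^2(u-1-z).$$
For $z\ge0$, we have $u=e^z$, and the claim follows by comparing power series.

For $-2\le z<0$, the left side is at most $\lambda^2z^2/2$. So it suffices to show that $u-1-z\ge z^2/4$. If $z=-2$, this reads $u+1\ge1$. Otherwise $u=e^z$, and
$$\frac{e^z-1-z}{z^2}=\int_0^1(1-r)e^{rz}\,dr\ge\frac{e^{-2}+1}4>\frac14.$$

Averaging the claim under $s$ gives
$$E_se^{\lambda z}\le1-\lambda(1-2\lambda)\Gamma_{f_2}(s,v)\le1.\tag{10}$$
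By Jensen's inequality, $\ln E_ce^{\lambda z}\ge\lambda E_c\ln u$. Therefore
$$\rho\ge\lambda\big[\mathrm{KL}(c\|s)-\mathrm{KL}(c\|v)+(1-2\lambda)\Gamma_{f_2}(s,v)\big].\tag{11}$$

**A bound for corrupted labels.** Convexity in $\lambda\in[0,\frac12]$ gives
$$0\le e^{\lambda(z+2)}-1\le2\lambda\big(e^{(z+2)/2}-1\big)\le2e\lambda\sqrt u.$$
Use $\ln x\le x-1$, $E_ce^{\lambda z}\ge e^{-2\lambda}$, and $(s_y-c_y)_+\le2\sqrt{s_y}\,|\sqrt{s_y}-\sqrt{c_y}|$. By the Cauchy–Schwarz inequality,
$$-\rho\le\sum_y(s_y-c_y)_+\big(e^{\lambda(z_y+2)}-1\big)\le4e\lambda\sum_y\sqrt{v_y}\,|\sqrt{s_y}-\sqrt{c_y}|\le11\lambda\sqrt{\mathrm{KL}(c\|s)}.\tag{12}$$

**Summing over the sample.** We may assume $\mathcal C_n<\infty$. Fix $\delta\ge0$ such that $U=\{G:G\ge e^{-\delta}G^\star\}$ has positive prior mass.

By (10), each update multiplies the weight of every model by at least $e^{-2\lambda}$. So $S_i\ge\pi(U)e^{-\delta-2\lambda n}G^\star$, and $\mathrm{Err}(S_i)$ is bounded.

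Put $\rho_i=\rho(G^\star(X_i),S_i(X_i),\widetilde W_i)$, which is at least $-2\lambda$. Update $i$ multiplies the weight of each $G\in U$ by at least $e^{\rho_i-\delta}$. Since $\pi_{n+1}(U)\le1$,
$$\sum_{i=1}^n\rho_i\le n\delta-\ln\pi(U).$$

The model $S_i$ depends only on earlier samples. Use (11) when the coin is clean and (12) when it is not. The conditional expectation of $\rho_i$ given the earlier samples is then at least
$$\lambda(1-\eta)\big[\mathrm{Err}(S_i)-\mathrm{Err}(W)+(1-2\lambda)\,\mathbb E_{X,W}\Gamma_{f_2}(S_i(X),W)\big]-11\lambda\eta\sqrt{\mathrm{Err}(S_i)} .$$
Take expectations, average over $i$, apply Jensen's inequality to the square root, and optimize over $\delta$. This proves the first claim.

For the second, write $\bar e=\mathbb E\,\mathrm{Err}(\widehat G)$ and $r_n=\mathcal C_n/(\lambda(1-\eta)n)$. Dropping the gain term and solving the quadratic inequality gives
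$$\sqrt{\bar e}\le\sqrt{\mathrm{Err}(W)}+\sqrt{r_n}+11\gamma.$$
Substitute this into the term $11\gamma\sqrt{\bar e}$. Then use $2\gamma\sqrt{r_n}\le\gamma^2+r_n$ and $\gamma\le2\eta$. ∎

**Remark (the three terms are needed).** A learner that uses samples is a randomized learner. Suppose that its expected excess error on the clean instances of Appendix B.3 is at most $\eta/2$. Then (7) loses at most $\eta/(2(1-\delta))$. For $p=1/e$, this amounts in the limit to replacing $\eta$ by $\eta/2$. So its harm is still $\Omega(\eta\sqrt\varepsilon+\eta^2)$ for $\varepsilon\le1$.

For the sampling term, take $d\le n$ inputs of mass $1/(2n)$ each. Put the remaining mass on one input where all models agree. Consider the $2^d$ models that equal $\mathrm{Ber}(\frac14)$ or $\mathrm{Ber}(\frac34)$ at each of the $d$ inputs, so that $\mathcal C_n\le d\ln2$.

Choose the truth uniformly among them, and let the teacher be perfect. Each of the $d$ inputs is unseen with probability at least $\frac12$. At an unseen input, any prediction has average error at least $\mathrm{kl}(\frac14,\frac12)>\frac18$. Hence every learner has expected error at least $d/(32n)$ for some truth.
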